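# Noise contrastive estimation with heavy-tailed weights: lower bounds, exact threshold for equivalence with MC-MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a likelihood contains an intractable normalising constant, its maximiser (the MLE) may be approximated from $n$ actual and $m$ artificial data-points, by Monte Carlo maximum likelihood (MC-MLE) or by noise contrastive estimation (NCE). For square integrable importance weights, Riou-Durand and Chopin (2018) showed that the two methods are equivalent when $n$ is fixed, and that, with IID simulations, NCE has the smaller variance when $m$ is proportional to $n$. We determine how far these results extend, for well-specified exponential families, artificial data-points drawn IID from a member of the family, and $(\log m)^2\ll n\ll m$. With no further condition on the weights, we give the rate at which NCE approaches the MLE, and show that no method which learns the dominating measure only from the samples can improve it. If the weights have a regularly varying tail of index $\alpha\in(1,2)$, the two methods are equivalent if and only if the expected number of misclassified artificial points tends to zero. This puts the threshold at $n=m^{1-1/\alpha+o(1)}$, beyond which the error of NCE is negligible relative to that of MC-MLE. Across the threshold, the limit law of a natural projection of the error passes from stable to Gaussian through an explicit infinitely divisible family. In all three phases, the limiting error of NCE is the smallest in the convex order among locally asymptotically unbiased methods. Under misspecification, the ranking beyond the threshold can be reversed.

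## 1 Introduction

Let $Y_1,\dots,Y_n$ be IID observations from a density $f_\theta=h_\theta/\mathcal Z(\theta)$ with respect to a measure $\mu$, where $h_\theta$ can be evaluated but $\mathcal Z(\theta)=\int h_\theta\,d\mu$ cannot. The MLE $\hat\theta_n$ is then out of reach. One may approximate it with the help of artificial data-points $X_1,\dots,X_m$, simulated from a reference distribution $\mathbb P_\psi$.

Put $w=e^\nu h_\theta/h_\psi$, where $\nu$ is an extra real parameter. The MLE is obtained by maximising over $(\theta,\nu)$ the Poisson transform (Barthelmé and Chopin, 2015),
$$\ell_n(\theta,\nu)=\frac1n\sum_{i=1}^n\log w(Y_i)-\mathbb E_\psi[w].$$
The MC-MLE $\hat\theta^{\rm IS}$ of Geyer (1994) is obtained when $\mathbb E_\psi[w]$ is replaced by $m^{-1}\sum_jw(X_j)$. The NCE estimator $\hat\theta^{\rm NCE}$ of Gutmann and Hyvärinen (2012) fits a classifier to the two samples, by maximising
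$$\ell^{\rm NCE}_{n,m}(\theta,\nu)=\sum_{i=1}^n\log\frac{nw(Y_i)}{m+nw(Y_i)}+\sum_{j=1}^m\log\frac{m}{m+nw(X_j)}.$$

Riou-Durand and Chopin (2018) compared these estimators in two regimes. For fixed $n$, they differ by $O(m^{-1})$, which is negligible relative to their Monte Carlo error (their Theorem 2). When $m/n$ has a finite positive limit and the $X_j$ are IID, NCE has the smaller asymptotic variance (their Theorem 5). Both comparisons need a second moment of the importance weights, although their central limit theorem for NCE does not. It is thus left open how large $n$ may be before equivalence fails, how much NCE gains afterwards, and whether another method could gain more.

We answer these three questions for exponential families, in the range $(\log m)^2\ll n\ll m$ between the two regimes. With square integrable weights, equivalence holds throughout this range. With a regularly varying tail of index $\alpha\in(1,2)$, it stops at $n\approx m^{1-1/\alpha}$, and the gain then grows without bound. In both cases we prove lower bounds that NCE attains exactly.

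Several earlier results are related to ours. When $m/n$ is fixed, logistic regression is semiparametrically efficient (Qin, 1998; Breslow et al., 2000), and its loss is the best in a large class (Meng and Wong, 1996; Uehara et al., 2018). These statements concern errors of order $n^{-1/2}$. They do not distinguish between approximations of the MLE whose error is $o_{\mathbb P}(n^{-1/2})$, as that of NCE is here. Treating $\mu$ as the unknown of a Monte Carlo problem is an idea of Kong et al. (2003).

The closest work is Micaletto (2026), on the estimation of normalising constants when there is no parameter $\theta$. It gives a Berry–Esseen bound, and a lower bound obtained by tilting $\mu$ that is sharp up to constants, when a certain effective overlap is large. That condition corresponds to the last of our three phases. We treat the data-dependent target $\hat\theta_n$, cover the two non-Gaussian phases as well, and obtain lower bounds with no loss in the constants. Our two-point bound uses a clipped tilt of the kind employed for heavy-tailed mean estimation by Dang et al. (2023). Our convex order bound is an asymptotic version of the completeness argument of Lehmann and Scheffé (1950).

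Section 2 gives the assumptions. Section 3 studies the Monte Carlo error and locates the threshold. Section 4 gives the exact lower bounds. Section 5 considers MCMC sampling and misspecification, Section 6 treats truncated Gaussian models, and Section 7 concludes. The proofs are in the appendix.

## 2 Set-up and notations

Unless stated otherwise, we work under the following assumptions.

**(H)** We have $h_\theta=\exp(\theta^TS)$, with $\theta$ in an open convex subset $\Theta\subset\mathbb R^d$ of the natural parameter space. The $Y_i$ are IID from $\mathbb P_\star=\mathbb P_{\theta^\star}$. Both $\theta^\star$ and $\psi$ are fixed points of $\Theta$, and $\mathbf I=\mathbb V_\star(S)$ is invertible.

**(X1)** The $X_j$ are IID from $\mathbb P_\psi$, and independent of the $Y_i$.

**(G)** As $m\to\infty$, the sample size $n=n_m$ satisfies $n/(\log m)^2\to\infty$ and $\tau=m/n\to\infty$.

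The three estimators exist and are unique with probability tending to one (Lemmas 2 and 3). They may be defined arbitrarily otherwise. Translating $S$ does not change them, so we take $\mathbb E_\star[S]=0$. We write
$$Q=f_{\theta^\star}/f_\psi,\qquad\delta=\theta^\star-\psi,$$
so that $\log Q=\delta^TS+\nu^\star$ for a constant $\nu^\star$.

The *Monte Carlo error* of an estimator $T$ is $T-\hat\theta_n$. We call NCE and MC-MLE *equivalent* if
$$\|\hat\theta^{\rm NCE}-\hat\theta^{\rm IS}\|\,\big/\,\|\hat\theta^{\rm IS}-\hat\theta_n\|\to0\quad\text{in probability}.$$

A lower bound must exclude methods that simply compute $\mathcal Z(\theta)$. NCE and MC-MLE use $\mu$ only through the samples, and we ask the same of their competitors. A *local perturbation* is a sequence $g=(g_m)$ of measurable real functions such that
$$\sup_m\Big\{\|g_m\|_\infty+m\,\mathbb E_\psi[g_m^2]+n\,\mathbb E_\star[g_m^2]\Big\}<\infty.$$
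When $\mu$ is replaced by $e^{g_m}\mu$, with $S$, $\theta^\star$ and $\psi$ unchanged, the joint law of the two samples becomes $\mathbb P^g$ and the MLE becomes $\hat\theta_n^g$.

An *estimator* is any sequence $T_m$ of measurable functions of the two samples. It may depend on $\mu$, and even on $\theta^\star$, but not on $g$. Our lower bounds therefore do not apply to quadrature, or to control variates that require analytic knowledge of the actual dominating measure.

## 3 Asymptotics of the Monte Carlo error

### 3.1 Rate of convergence, lower bound

For $k\in\{0,n\}$, let $r_k$ (which also depends on $m$) be the unique positive solution of
$$\mathbb E_\star\left[\min\left\{\frac{\|S\|}{r},\ \frac{\|S\|^2}{r^2}\,\frac{Q}{m+kQ}\right\}\right]=1.\tag{1}$$
This is a version of the $K$-function of Klass (1980). Clearly $r_n\le r_0$.

**Theorem 1.** *Assume (H), (X1) and (G).*

*(a) We have $\hat\theta^{\rm IS}-\hat\theta_n=O_{\mathbb P}(r_0)$, $\hat\theta^{\rm NCE}-\hat\theta_n=O_{\mathbb P}(r_n)$ and $r_n=o(n^{-1/2})$. Moreover, $(\hat\theta^{\rm NCE}-\hat\theta_n^g)/r_n$ is tight under $\mathbb P^g$ for every local perturbation $g$.*

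*(b) There are a local perturbation $g$ and a constant $c_0>0$ such that every estimator satisfies*
$$\liminf_{m\to\infty}\ \max\Big\{\mathbb P\big(\|T_m-\hat\theta_n\|\ge c_0r_n\big),\ \mathbb P^g\big(\|T_m-\hat\theta_n^g\|\ge c_0r_n\big)\Big\}\ge c_0.$$

So NCE attains the best rate for each model and each $\psi$, with no assumption on the tail of $Q$ beyond (H), and with no tuning.

### 3.2 Limit distributions, comparison with MC-MLE

We distinguish two cases for the weights.

**(I1)** $\mathbb E_\psi[\|S\|^2Q^2]<\infty$.

**(I2)** The tail $\bar F(t)=\mathbb P_\psi(Q>t)$ satisfies $\bar F(xt)/\bar F(t)\to x^{-\alpha}$ as $t\to\infty$, for all $x>0$ and some $\alpha\in(1,2)$.

In the first case, the equivalence known for fixed $n$ persists.

**Proposition 1.** *Under (H), (X1), (G) and (I1), $r_n\asymp r_0\asymp m^{-1/2}$, and NCE and MC-MLE are equivalent.*

Under (I2), the outcome depends on
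$$\kappa=m\,\mathbb P_\psi(Q>m/n).$$
At the true parameter, the NCE classifier gives probability $q=nQ/(m+nQ)$ to the label "actual". Hence $\kappa$ is the expected number of artificial points with $q>1/2$.

Choose $a=a_m$ such that $m\bar F(a)\to1$; then $a=m^{1/\alpha+o(1)}$. Set
$$\sigma=\frac{a\log a}{m},\qquad\sigma'=\frac{\sqrt\kappa\,\log\tau}{n},\qquad v_\alpha=\frac{\alpha\pi}{\sin\{\pi(\alpha-1)\}}.$$
The limit laws take a universal form for the projections
$$D^{\rm IS}=\delta^T\mathbf I(\hat\theta_n-\hat\theta^{\rm IS}),\qquad D^{\rm NCE}=\delta^T\mathbf I(\hat\theta_n-\hat\theta^{\rm NCE}).$$
For $c\ge0$, let $\Pi$ and $\Pi'$ be independent Poisson processes on $(0,\infty)$, with intensities $\alpha x^{-\alpha-1}$ and $c\alpha x^{-\alpha}$. With a tilde denoting compensation, define
$$Z_0=\int x\,\tilde\Pi(dx),\qquad Z_c=\int\frac{x}{1+cx}\,(\tilde\Pi+\tilde\Pi')(dx).$$
These integrals are the $L^1$ limits of their restrictions to $(\eta,R]$, as $\eta\to0$ and $R\to\infty$.

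**Theorem 2.** *Assume (H), (X1), (G) and (I2). Then $r_0\asymp\sigma$ and $D^{\rm IS}/\sigma\to Z_0$ in distribution. Furthermore:*

*(a) If $\kappa\to0$, then $r_n\asymp\sigma$ and $\hat\theta^{\rm NCE}-\hat\theta^{\rm IS}=o_{\mathbb P}(\sigma)$.*

*(b) If $\kappa\to c^\alpha\in(0,\infty)$, then $r_n\asymp\sigma$ and $(D^{\rm IS},D^{\rm NCE})/\sigma\to(Z_0,Z_c)$ in distribution.*

*(c) If $\kappa\to\infty$, then $r_n\asymp\sigma'=o(\sigma)$ and $D^{\rm NCE}/\sigma'\to\mathcal N(0,v_\alpha)$ in distribution. Also,*
$$\|\hat\theta^{\rm NCE}-\hat\theta_n\|\,\big/\,\|\hat\theta^{\rm IS}-\hat\theta_n\|\to0\quad\text{in probability}.$$

*NCE and MC-MLE are equivalent if and only if $\kappa\to0$.*

The variable $Z_0$ is centred, $\alpha$-stable and totally skewed. For $c>0$, the substitution $z=x/(1+cx)$ shows that $Z_c$ is centred and infinitely divisible, with no Gaussian part and with Lévy density
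$$\alpha z^{-1-\alpha}(1-cz)^{\alpha-2},\qquad0<z<1/c.$$
Its variance is $v_\alpha c^{\alpha-2}$ and all its exponential moments are finite, whereas $Z_0$ has infinite variance.

If $n\asymp m^\gamma$ with $0<\gamma<1$, the rates are
$$r_0=m^{-(1-1/\alpha)+o(1)},\qquad r_n=m^{-\max\{1-1/\alpha,\ (\alpha-1+\gamma(2-\alpha))/2\}+o(1)}.$$
Beyond $\gamma=1-1/\alpha$, additional observations thus make the MLE easier to compute.

Suppose one wants a Monte Carlo error negligible relative to the statistical error $n^{-1/2}$. NCE achieves this throughout regime (G), however slowly $m/n$ grows. MC-MLE achieves it if and only if $\sqrt n\,\sigma\to0$, which requires $m\ge n^{\alpha/(2\alpha-2)+o(1)}$.

## 4 Exact lower bounds

Theorem 1 leaves room for an improvement by a constant factor. The next two results address this.

Call an estimator *locally unbiased* if, for every local perturbation $g$, the sequence $(T_m-\hat\theta_n^g)/r_n$ is tight under $\mathbb P^g$, and each of its subsequential limit laws is integrable with mean zero. These laws may depend on $g$, and need not be Gaussian or have a variance.

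**Theorem 3.** *Assume (H), (X1), (G), and either (I1) or (I2).*

*(a) NCE is locally unbiased. So is MC-MLE under (I1), and under (I2) if $\kappa$ is bounded.*

*(b) Let $T_m$ be locally unbiased, and let $(A,B)$ be a subsequential limit in distribution of $(\hat\theta^{\rm NCE}-\hat\theta_n,\ T_m-\hat\theta_n)/r_n$ under $\mathbb P$. Then*
$$\mathbb E[B\mid A]=A.$$
*In particular, $\mathbb E[\mathcal L(B)]\ge\mathbb E[\mathcal L(A)]$ for every convex function $\mathcal L:\mathbb R^d\to\mathbb R$.*

This is the counterpart in regime (G) of the variance inequality of Riou-Durand and Chopin. It covers every convex loss, weights of infinite variance, and every locally unbiased competitor.

The mechanism is visible in Theorem 2(b). Given the pooled process $\Pi+\Pi'$, a point at $x$ is artificial with probability $1/(1+cx)$. Hence $Z_c=\mathbb E[Z_0\mid\Pi+\Pi']$: in the limit, NCE averages the error of MC-MLE over the labels.

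When the limit is Gaussian, the unbiasedness requirement can be dropped.

**Theorem 4.** *Assume (H), (X1), (G), and either (I1), or (I2) with $\kappa\to\infty$. Consider a subsequence along which $(\hat\theta^{\rm NCE}-\hat\theta_n)/r_n$ converges in distribution to $A$. Then $A$ is centred Gaussian, and $(\hat\theta^{\rm NCE}-\hat\theta_n^g)/r_n$ has the same limit under $\mathbb P^g$ for every local perturbation $g$.*

*Let $\mathcal L\ge0$ be bounded and uniformly continuous, with convex sublevel sets that are symmetric about $0$. Along the subsequence, every estimator satisfies*
$$\sup_{\mathcal G}\ \liminf_m\ \max_{g\in\mathcal G}\ \mathbb E^g\Big[\mathcal L\Big(\frac{T_m-\hat\theta_n^g}{r_n}\Big)\Big]\ge\mathbb E[\mathcal L(A)],$$
*where $\mathcal G$ ranges over finite sets of local perturbations. NCE attains equality.*

## 5 MCMC sampling and misspecification

The advantage of NCE beyond the threshold does not require independent simulations.

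**(X2)** The $X_j$ form a stationary, reversible, geometrically ergodic Markov chain with invariant law $\mathbb P_\psi$, independent of the $Y_i$.

**Proposition 2.** *Under (H), (X2) and (G), $\hat\theta^{\rm NCE}-\hat\theta_n=O_{\mathbb P}(r_n)$. If also (I2) holds and $\kappa\to\infty$, the Monte Carlo error of NCE is $o_{\mathbb P}(\sigma)$, while $\liminf_m\mathbb P(D^{\rm IS}\ge\sigma)>0$.*

Riou-Durand and Chopin conjectured an advantage for NCE under MCMC sampling at a fixed ratio $m/n$. Proposition 2 concerns a different regime, and does not decide that conjecture.

Correct specification, on the other hand, cannot be dispensed with.

**Proposition 3.** *Assume (H), (X1), (G) and (I2), except that the $Y_i$ are IID from a law $\mathbb P_\dagger$ with*
$$\mathbb E_\dagger[S]=\mathbb E_\star[S],\qquad\mathbb E_\dagger\big[(1+\|S\|^2)(1+Q)\big]<\infty.$$
*If $\kappa\to\infty$, then $D^{\rm NCE}=-\{v_\alpha+o_{\mathbb P}(1)\}\,\kappa\log\tau/n$, and*
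$$\|\hat\theta^{\rm NCE}-\hat\theta_n\|\,\big/\,\|\hat\theta^{\rm IS}-\hat\theta_n\|\to\infty\quad\text{in probability}.$$

The first condition on $\mathbb P_\dagger$ says that $\theta^\star$ is the limit of the MLE. The second holds, for instance, when $S(Y_1)$ is bounded. NCE uses the observations as Monte Carlo draws in the region $\{Q>m/n\}$, and it is biased when they do not populate that region as the model predicts.

## 6 Example

Assumption (I2) holds for truncated Gaussian models when the reference distribution is too narrow in some direction.

**Proposition 4.** *Let $\mathbb P_\star$ and $\mathbb P_\psi$ be Gaussian laws with arbitrary means and positive definite covariance matrices $\Sigma_\star$ and $\Sigma_\psi$, both conditioned on a non-empty open cone $\mathcal C\subset\mathbb R^p$. Let*
$$\rho=\inf_{x\in\mathcal C\setminus\{0\}}\frac{x^T\Sigma_\star^{-1}x}{x^T\Sigma_\psi^{-1}x}.$$
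*If $\rho<1/2$, then (I2) holds with $\alpha=1/(1-\rho)$.*

The threshold is then $n=m^{\rho+o(1)}$.

In the numerical study of Riou-Durand and Chopin, $\mathcal C$ is the positive orthant of $\mathbb R^3$ and $\Sigma_\psi$ is $\lambda$ times the identity. Their $\Sigma_\star$ has positive entries, so it has a leading eigenvector in $\mathcal C$. Its largest eigenvalue is about $2.825$, which gives $\rho\approx\lambda/2.825$. Heavy tails occur for $\lambda<1.41$, just below the range $\lambda\ge1.5$ that they explored.

For $\lambda=1/2$, up to factors $n^{o(1)}$, MC-MLE needs about $n^{2.83}$ simulations to make its Monte Carlo error $o_{\mathbb P}(n^{-1/2})$. It needs about $n^{5.65}$ to become equivalent to NCE.

## 7 Conclusion

For exponential families in regime (G), with IID simulations and weights satisfying (I2), we have shown that: (a) if the model is correct, NCE and MC-MLE are equivalent exactly when $\kappa\to0$; (b) in the same setting, NCE is optimal in rate, and optimal for every convex loss among locally unbiased methods; (c) when $\kappa\to\infty$, NCE is better than MC-MLE by an unbounded factor if the model is correct, and can be worse by an unbounded factor if it is not.

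We have not treated non-exponential models, a reference distribution chosen from the data, or the range $n=O((\log m)^2)$.

## Appendix A: Proofs

Throughout, $C$ denotes a finite constant that does not depend on $m$ and may change from line to line. Inequalities are meant for large $m$. For a measure $\Lambda$, we write $\Lambda(\varphi;E)=\int_E\varphi\,d\Lambda$.

Let $u=(S^T,1)^T$. For $k\in\{0,n\}$, define
$$\hat\Lambda_k(\varphi)=\sum_{j\le m}\varphi(X_j)+\sum_{i\le k}\varphi(Y_i),\qquad\Lambda_k=m\mathbb P_\psi+k\mathbb P_\star=(m+kQ)\,\mathbb P_\psi,$$
$$s_k=\frac{SQ}{m+kQ},\qquad\bar s_k=\frac{\|u\|Q}{m+kQ}.$$
Then $\mathbb E[\hat\Lambda_k(\varphi)]=\Lambda_k(\varphi)$ and $\Lambda_k(s_k)=\mathbb E_\star[S]=0$. With $\Phi(x)=\min(x,x^2)$, equation (1) reads
$$\Lambda_k\big(\Phi(\|s_k\|/r_k)\big)=1.$$
We write $\hat\theta_{(0)}=\hat\theta^{\rm IS}$ and $\hat\theta_{(n)}=\hat\theta^{\rm NCE}$. Note that $q=nQ/(m+nQ)\le1$ tends to zero pointwise.

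By (H), there is $\varepsilon>0$ such that $e^{3\varepsilon\|u\|}$ is integrable under $\mathbb P_\star$ and $\mathbb P_\psi$, and $\Theta$ contains the closed ball of radius $\varepsilon$ about $\theta^\star$. We may therefore fix $L\ge1$ such that, for all $t\ge2$,
$$\mathbb E_\star\big[\|u\|^2e^{\varepsilon\|u\|};\|u\|>L\log t\big]+\mathbb P_\psi(\|u\|>L\log t)\le Ct^{-2}.\tag{2}$$

A reversible, geometrically ergodic chain has an $L^2$ spectral gap (Roberts and Rosenthal, 1997). Hence, under (X2) as under (X1),
$$\mathbb V\Big(\sum_{j\le m}\varphi(X_j)\Big)\le Cm\,\mathbb E_\psi[\varphi^2].\tag{3}$$

### A.1 Technical lemmas

All the lemmas assume (H) and (G). Lemmas 1 to 3 hold under (X1) or (X2). Lemmas 4 and 7 assume (X1). Lemmas 5 and 6 do not involve the samples.

**Lemma 1.** *We have $m^{-1/2}\le Cr_n$, $r_0\to0$ and $\sqrt n\,r_n\to0$. For $k\in\{0,n\}$,*
$$\Lambda_k(\bar s_k^2;\bar s_k\le r_k)\le Cr_k^2,\qquad\Lambda_k(\bar s_k;\bar s_k>r_k)\le Cr_k.\tag{4}$$
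*If $\|\varphi\|\le\bar s_k$, then $\mathbb E\|\hat\Lambda_k(\varphi)-\Lambda_k(\varphi)\|\le Cr_k$.*

*Proof.* The left side of (1) is continuous and strictly decreasing in $r$, from $\infty$ to $0$. For fixed $r$ it tends to zero by dominated convergence, so $r_0\to0$. Also, $nr_n^2\le\mathbb E_\star[\|S\|^2q]\to0$.

Restrict the expectation in (1) to a set of positive probability on which $\|S\|$ and $Q$ are bounded away from zero. This gives $\min\{1/r_n,1/(mr_n^2)\}\le C$, whence $m^{-1/2}\le Cr_n$.

On $\{\|S\|\ge1\}$ we have $\bar s_k\le\sqrt2\|s_k\|$. On $\{\|S\|<1\}$ the weight $Q$ is bounded, so $\Lambda_k(\bar s_k^2;\|S\|<1)\le C/m\le Cr_k^2$. Therefore $\Lambda_k(\Phi(\bar s_k/r_k))\le C$, which is (4).

For the last claim, split $\varphi$ according to whether $\bar s_k\le r_k$. By (3) and (4), the first centred sum has $L^2$ norm at most $Cr_k$. The second has $L^1$ norm at most $2\Lambda_k(\bar s_k;\bar s_k>r_k)$. ∎

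Use the parameter $\zeta=(\theta-\theta^\star,\nu-\nu^\star)$, so that $w=w_\zeta=Qe^{\zeta^Tu}$. Define
$$M(\zeta)=\mathbb E_\star[ue^{\zeta^Tu}],\qquad\hat M_k(\zeta)=\hat\Lambda_k\Big(\frac{uw_\zeta}{m+kw_\zeta}\Big),\qquad\bar u=\frac1n\sum_{i\le n}u(Y_i).$$
The objective functions of the MLE, MC-MLE and NCE (the last divided by $n$) are concave. Their gradients are $\bar u-M$, $\bar u-\hat M_0$ and $\bar u-\hat M_n$ respectively. The matrix $\mathbf J=\nabla M(0)$ is block diagonal, with blocks $\mathbf I$ and $1$. Let $\hat\zeta$ denote the MLE in this parametrisation.

**Lemma 2.** *Suppose that a random concave function has gradient $\bar u-\tilde M$ on $\{\|\zeta\|\le\varepsilon\}$, where $\tilde M$ is continuously differentiable and, in probability,*
$$\tilde M(0)\to M(0),\qquad\sup_{\|\zeta\|\le\varepsilon}\|\nabla\tilde M(\zeta)-\nabla M(\zeta)\|\to0.$$
*With probability tending to one, it has a unique maximiser $\tilde\zeta$. Moreover, $\hat\zeta=O_{\mathbb P}(n^{-1/2})$ and*
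$$\tilde\zeta-\hat\zeta=-\{\mathbf J^{-1}+o_{\mathbb P}(1)\}\{\tilde M(\hat\zeta)-M(\hat\zeta)\}.$$

*Proof.* The matrix $\nabla M$ is continuous and positive definite on the ball. With probability tending to one, the function is thus strongly concave there, with a fixed modulus. Its gradient at $0$ is $o_{\mathbb P}(1)$, so it has a stationary point $\tilde\zeta=O_{\mathbb P}(\|\bar u-\tilde M(0)\|)$. By concavity this is the unique global maximiser.

The case $\tilde M=M$ gives $\hat\zeta=O_{\mathbb P}(n^{-1/2})$. Finally, $\tilde M(\tilde\zeta)=\bar u=M(\hat\zeta)$, and integrating $\nabla\tilde M$ along the segment gives $\tilde M(\tilde\zeta)-\tilde M(\hat\zeta)=\{\mathbf J+o_{\mathbb P}(1)\}(\tilde\zeta-\hat\zeta)$. ∎

The next lemma linearises the Monte Carlo error at its own scale, which for NCE is smaller than $n^{-1/2}$.

**Lemma 3.** *For $k\in\{0,n\}$ and any random sequence $\zeta_m=O_{\mathbb P}(n^{-1/2})$,*
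$$\hat M_k(\zeta_m)-M(\zeta_m)=\hat M_k(0)-M(0)+o_{\mathbb P}(r_k)=O_{\mathbb P}(r_k).\tag{5}$$
*Lemma 2 applies to $\hat M_k$, and*
$$\hat\theta_{(k)}-\hat\theta_n=-\mathbf I^{-1}\hat\Lambda_k(s_k)+o_{\mathbb P}(r_k).\tag{6}$$

*Proof.* Let $K=L\log m$, so that $K/\sqrt n\to0$. Let $\chi$ be the indicator of $\{\|u\|\le K\}$, and $\varphi_\zeta=\chi uw_\zeta/(m+kw_\zeta)$. By (2), with probability tending to one, $\chi=1$ at all sample points. On that event, uniformly over $\|\zeta\|\le1/K$,
$$\hat M_k(\zeta)-M(\zeta)=G(\zeta)+\beta(\zeta)+O(m^{-2}),$$
where
$$G(\zeta)=\hat\Lambda_k(\varphi_\zeta)-\Lambda_k(\varphi_\zeta),\qquad\beta(\zeta)=\mathbb E_\star\Big[\chi u\,(1-e^{\zeta^Tu})\frac{kw_\zeta}{m+kw_\zeta}\Big].$$

*The random term.* The function $p(t)=Qe^t/(m+kQe^t)$ satisfies $p'=p(1-kp)$ and $0\le kp\le1$. Hence $|p^{(j)}(t)|\le C_j\,p(0)$ for $|t|\le1$. Each partial derivative of $v\mapsto\varphi_{v/K}$ is thus bounded by a constant times $\bar s_k$ on the unit ball. By Lemma 1, each partial derivative of $v\mapsto G(v/K)$ has $L^1(\mathbb P)$ norm $O(r_k)$, uniformly on that ball.

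By the Sobolev inequality, the supremum of a smooth function on the unit ball of $\mathbb R^{d+1}$ is at most a constant times the sum of the Lebesgue $L^1$ norms of its derivatives of orders $0$ to $d+2$. Applying this to the gradient and taking expectations,
$$\mathbb E\Big[\sup_{\|\zeta\|\le1/K}\|\nabla G(\zeta)\|\Big]\le CKr_k.$$
So $G(\zeta_m)-G(0)=O_{\mathbb P}(r_kK/\sqrt n)=o_{\mathbb P}(r_k)$.

*The bias term.* It vanishes if $k=0$ or $\zeta=0$. For $k=n$, use $\chi\bar s_n\le K/n$ and (4):
$$\|\beta(\zeta)\|\le C\|\zeta\|\,\mathbb E_\star[\chi\|u\|^2q]=C\|\zeta\|\,n\Lambda_n(\chi\bar s_n^2)\le C\|\zeta\|(nr_n^2+Kr_n).$$
Thus $\beta(\zeta_m)/r_n=O_{\mathbb P}(\sqrt n\,r_n+K/\sqrt n)=o_{\mathbb P}(1)$. Lemma 1 gives $\hat M_k(0)-M(0)=O_{\mathbb P}(r_k)$, and (5) follows.

*The Hessians.* For $\|\zeta\|\le\varepsilon$ we have $w_\zeta\le\bar w=Qe^{\varepsilon\|u\|}$, and $\|u\|^2\bar w$ is $\mathbb P_\psi$-integrable. Ergodic averages of a function that is continuous in a compact parameter and has an integrable envelope converge uniformly (Riou-Durand and Chopin, 2018, Lemma 4). So $\nabla\hat M_0\to\nabla M$ uniformly on the ball.

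With $q_\zeta=nw_\zeta/(m+nw_\zeta)$,
$$\nabla\hat M_n(\zeta)=\frac1m\sum_j\big\{uu^Tw_\zeta(1-q_\zeta)^2\big\}(X_j)+\frac1n\sum_i\big\{uu^Tq_\zeta(1-q_\zeta)\big\}(Y_i).$$
Putting $\bar q=\min(1,\bar w/\tau)$, dominated convergence gives
$$\mathbb E\sup_{\|\zeta\|\le\varepsilon}\|\nabla\hat M_n-\nabla\hat M_0\|\le2\,\mathbb E_\psi[\|u\|^2\bar w\bar q]+\mathbb E_\star[\|u\|^2\bar q]\to0.\tag{7}$$
Lemma 2 therefore applies. The first $d$ coordinates of $\hat M_k(0)-M(0)$ are $\hat\Lambda_k(s_k)$, which proves (6). ∎

**Lemma 4.** *Let $g$ be a local perturbation and $k\in\{0,n\}$. Then*
$$\frac{d\mathbb P^g}{d\mathbb P}=\frac{e^{\hat\Lambda_n(g)}}{\mathbb E[e^{\hat\Lambda_n(g)}]},\qquad\mathbb E\big[e^{2\{\hat\Lambda_n(g)-\Lambda_n(g)\}}\big]\le C,\qquad\mathbb P^g(E)\le C\,\mathbb P(E)^{1/2}\tag{8}$$
*for every event $E$. Also, $\Lambda_n(\bar s_n|g|)\le Cr_n$ and*
$$\hat\theta_n^g-\hat\theta_n=-\mathbf I^{-1}\mathbb E_\star[Se^g]+o_{\mathbb P}(r_n),\tag{9}$$
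$$\mathbb E^g[\hat\Lambda_k(s_k)]=\mathbb E_\star[Se^g]+o(r_n)=O(r_n).\tag{10}$$
*Consequently,*
$$\hat\theta_{(k)}-\hat\theta_n^g=-\mathbf I^{-1}\big\{\hat\Lambda_k(s_k)-\mathbb E^g[\hat\Lambda_k(s_k)]\big\}+o_{\mathbb P^g}(r_k).\tag{11}$$

*Proof.* The law of each sample point is tilted by $e^g$, which gives the likelihood ratio. A centred variable $U$ with $|U|\le C$ satisfies $\mathbb E[e^{2U}]\le\exp(C'\,\mathbb E[U^2])$. Since $\Lambda_n(g^2)\le C$, independence gives the second part of (8). By Jensen's inequality, the likelihood ratio is at most $e^{\hat\Lambda_n(g)-\Lambda_n(g)}$. The third part then follows from the Cauchy–Schwarz inequality.

By (4),
$$\mathbb E_\star[\|u\||g|]=\Lambda_n(\bar s_n|g|)\le\Lambda_n(\bar s_n^2;\bar s_n\le r_n)^{1/2}\Lambda_n(g^2)^{1/2}+\|g\|_\infty\Lambda_n(\bar s_n;\bar s_n>r_n)\le Cr_n.$$
In particular, $\mathbb E_\star[Se^g]=\mathbb E_\star[S(e^g-1)]=O(r_n)$.

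Up to a shift of $\nu$, the perturbed MLE solves $M^g(\zeta)=\bar u$, where $M^g(\zeta)=\mathbb E_\star[ue^{\zeta^Tu+g}]$. Lemma 2 applies to $M^g$, because $g$ is bounded and tends to zero in $\mathbb P_\star$-probability. Splitting at $\|u\|=K$ and using (2),
$$M^g(\hat\zeta)-M(\hat\zeta)=\mathbb E_\star[u(e^g-1)]+O_{\mathbb P}(r_nK/\sqrt n+m^{-2}).$$
This proves (9).

Let $z_\psi=\mathbb E_\psi[e^g]=1+O(m^{-1/2})$ and $z_\star=\mathbb E_\star[e^g]=1+O(r_n)$. Since $\Lambda_k(s_ke^g)=\mathbb E_\star[Se^g]$,
$$\mathbb E^g[\hat\Lambda_k(s_k)]=\frac{\mathbb E_\star[Se^g]}{z_\psi}+k\,\mathbb E_\star[s_ke^g]\Big(\frac1{z_\star}-\frac1{z_\psi}\Big).$$
Here $k\,\mathbb E_\star\|s_k\|\le\mathbb E_\star[\|S\|q]\to0$, which gives (10). By (8), terms that are negligible under $\mathbb P$ are negligible under $\mathbb P^g$. So (6), (9) and (10) imply (11). ∎

**Lemma 5.** *Assume (I2), and let $b\to\infty$. Put $W=Q/b$, $V=\|u\|/\log b$ and $\pi_b=\mathbb P_\psi/\bar F(b)$. For $j\in\{1,2\}$ and $R>0$, with $C$ independent of $R$,*
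$$\limsup\pi_b(V^jW^2;W\le R)\le CR^{2-\alpha},\qquad\limsup\pi_b(V^jW;W>R)\le CR^{1-\alpha},\tag{12}$$
$$\pi_b(V^jW;V>L)\to0.\tag{13}$$
*On each set $\{\eta<W\le R\}$ with $\eta>0$, we have $\delta^TS/\log b\to1$ uniformly, and the image of $\pi_b$ under $W$ converges weakly to $\alpha x^{-\alpha-1}dx$. Finally,*
$$\pi_b\Big(\frac{V^jW^2}{1+W}\Big)=O(1),\qquad\pi_b\Big(\Big(\frac{\delta^TS}{\log b}\Big)^j\frac{W^2}{1+W}\Big)\to v_\alpha.\tag{14}$$

*Proof.* By (2), $\mathbb E_\psi[V^jW;V>L]=b^{-1}\mathbb E_\star[V^j;V>L]=O(b^{-3})$, which gives (13). Karamata's theorem (Bingham et al., 1987, Section 1.6) gives
$$\mathbb E_\psi[Q^2;Q\le t]\sim\frac{\alpha}{2-\alpha}t^2\bar F(t),\qquad\mathbb E_\psi[Q;Q>t]\sim\frac{\alpha}{\alpha-1}t\bar F(t).$$
Use these with $t=Rb$ on $\{V\le L\}$, and use (13) on its complement, to obtain (12).

The next assertions follow from (I2) and from $\delta^TS=\log b+\log W-\nu^\star$. Together with (12) they give (14), since $\int_0^\infty\alpha x^{1-\alpha}(1+x)^{-1}dx=v_\alpha$. ∎

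We shall use a uniform integrability condition and a Lindeberg condition:
$$\lim_{R\to\infty}\limsup_m\ r_k^{-1}\Lambda_k(\|s_k\|;\|s_k\|>Rr_k)=0,\tag{U}$$
$$r_k^{-2}\Lambda_k(\|s_k\|^2;\|s_k\|>\eta r_k)\to0\quad\text{for all }\eta>0.\tag{L}$$
Condition (L) implies (U). With (1), it also implies $\Lambda_k(\|s_k\|^2)=O(r_k^2)$.

**Lemma 6.** *(a) Under (I1), $r_k\asymp m^{-1/2}$ and (L) holds, for $k=0$ and $k=n$.*

*(b) Under (I2), if $c_m=ka/m$ is bounded, then $r_k\asymp\sigma$ and (U) holds.*

*(c) Under (I2), if $\kappa\to\infty$, then $r_n\asymp\sigma'$ and (L) holds for $k=n$.*

*Proof.* (a) We have $\|s_k\|^2\,d\Lambda_k\le m^{-1}\|S\|^2Q^2\,d\mathbb P_\psi$ and $\|s_k\|\le\|S\|Q/m$. Both claims follow from Lemma 1 and dominated convergence.

(b) Take $b=a$ in Lemma 5. Then
$$\frac{s_k}{\sigma}=\frac{S}{\log a}\,\frac{W}{1+c_mW},\qquad\Lambda_k=\{1+o(1)\}(1+c_mW)\,\pi_a.\tag{15}$$
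Bound $\Phi(x)$ by $x^2$ on $\{W\le1\}$, and by $x$ on $\{W>1\}$. By (12), $\Lambda_k(\Phi(\|s_k\|/\sigma))$ is bounded above. It is also bounded away from zero, by restriction to $\{1<W\le2\}$, where $\|S\|\ge\log a/(2\|\delta\|)$. Since $\Phi(tx)\ge t\Phi(x)$ for $t\ge1$, we get $r_k\asymp\sigma$.

The set $\{\|s_k\|>R\sigma\}$ lies in $\{W>R/L\}\cup\{V>L\}$. So (U) follows from (12) and (13).

(c) Take $b=\tau$. Then
$$\frac{s_n}{\sigma'}=\frac1{\sqrt\kappa}\,\frac{S}{\log\tau}\,\frac{W}{1+W},\qquad\Lambda_n=\kappa(1+W)\,\pi_\tau.\tag{16}$$
By (14), $\Lambda_n(\|s_n\|^2)=O(\sigma'^2)$. Restriction to $\{1<W\le2\}$ again bounds $\Lambda_n(\Phi(\|s_n\|/\sigma'))$ away from zero. Hence $r_n\asymp\sigma'$. For large $m$, the set $\{\|s_n\|>\eta\sigma'\}$ lies in $\{V>L\}$, so (13) gives (L). ∎

Under (I2) we have $\kappa\sim\bar F(\tau)/\bar F(a)$. Therefore, for $c\in[0,\infty]$,
$$na/m\to c\quad\Longleftrightarrow\quad\kappa\to c^\alpha.\tag{17}$$

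**Lemma 7.** *Assume (L) for $k=n$, and suppose that $\Lambda_n(s_ns_n^T)/r_n^2\to\Gamma$ along a subsequence. Along it, for every local perturbation $g$ (including $g=0$),*
$$r_n^{-1}\big\{\hat\Lambda_n(s_n)-\mathbb E^g[\hat\Lambda_n(s_n)]\big\}\to\mathcal N(0,\Gamma)\quad\text{in distribution under }\mathbb P^g.$$

*Proof.* Under $\mathbb P^g$, the mean measure of $\hat\Lambda_n$ is $\Lambda^g=e^g(m\mathbb P_\psi/z_\psi+n\mathbb P_\star/z_\star)\le C\Lambda_n$. So Lindeberg's condition holds, and it remains to identify the covariance matrix. This equals
$$\Lambda^g(s_ns_n^T)-xx^T/m-yy^T/n,\qquad x=m\,\mathbb E^g[s_n(X_1)],\quad y=n\,\mathbb E^g[s_n(Y_1)].$$
For every $\eta>0$, Lemma 4 and (L) give $\Lambda_n(\|s_n\|^2|g|)\le C\eta r_n^2+o(r_n^2)$. The first term is therefore $r_n^2\{\Gamma+o(1)\}$.

Next, $\|y\|\le C\,\mathbb E_\star[\|S\|q]\to0$, and by the Cauchy–Schwarz inequality
$$\|y\|^2/n\le C\,\mathbb E_\star[q]\,\Lambda_n(\|s_n\|^2)=o(r_n^2).$$
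Finally, $x+y\to0$ by (10), so $\|x\|^2/m=o(1/m)=o(r_n^2)$. ∎

### A.2 Proof of Theorem 1

Part (a) follows from Lemma 1, (6), (8), (9) and (10).

For part (b), note that $\Phi(\|x\|)\le d\sum_j\Phi(|x^j|)$ for $x\in\mathbb R^d$. For each $m$, some coordinate $j$ thus satisfies $\Lambda_n(\Phi(|s_n^j|/r_n))\ge d^{-2}$. Define $g$ by
$$e^g=1+\tfrac12\max\{-1,\min(1,s_n^j/r_n)\}.$$
Then $|g|\le1$ and $g^2\le\Phi(\|s_n\|/r_n)$, so $g$ is a local perturbation. Moreover,
$$\mathbb E_\star[S^je^g]=\Lambda_n\big(s_n^j(e^g-1)\big)=\frac{r_n}2\Lambda_n\big(\Phi(|s_n^j|/r_n)\big)\ge\frac{r_n}{2d^2}.$$
By (9) and (8), there is $c_1>0$ such that $\|\hat\theta_n^g-\hat\theta_n\|\ge2c_1r_n$ with probability tending to one under both laws.

Let $E=\{\|T_m-\hat\theta_n\|\ge c_1r_n\}$. The triangle inequality and (8) give
$$\mathbb P^g(\|T_m-\hat\theta_n^g\|\ge c_1r_n)\ge1-C\,\mathbb P(E)^{1/2}-o(1).$$
Either $\mathbb P(E)\ge1/(4C^2)$, or the right side is at least $1/2-o(1)$. Take $c_0=\min\{c_1,1/2,1/(4C^2)\}$. ∎

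### A.3 Proof of Proposition 1

The rates are given by Lemma 6(a). The variable
$$\hat\Lambda_n(s_n)-\hat\Lambda_0(s_0)=\frac1n\sum_i(Sq)(Y_i)-\frac1m\sum_j(SQq)(X_j)\tag{18}$$
has mean zero. Since $q/n\le Q/m$, its mean squared norm is at most $2m^{-1}\mathbb E_\psi[\|S\|^2Q^2q]=o(m^{-1})$. By (6), the two estimators differ by $o_{\mathbb P}(m^{-1/2})$. By (6) and the central limit theorem, $\sqrt m(\hat\theta^{\rm IS}-\hat\theta_n)$ has a non-degenerate Gaussian limit. Equivalence follows. ∎

### A.4 Proof of Theorem 2

The orders of $r_0$ and $r_n$ follow from Lemma 6 and (17). By (6),
$$D^{\rm IS}=\hat\Lambda_0(\delta^Ts_0)+o_{\mathbb P}(r_0),\qquad D^{\rm NCE}=\hat\Lambda_n(\delta^Ts_n)+o_{\mathbb P}(r_n),$$
and both sums have mean zero.

*The limit of $D^{\rm IS}$, and part (b).* Take $b=a$ and $0<\eta<R$. On $(\eta,R]$, Lemma 5 shows that the mean measure of the points $W(X_j)$ converges to $\alpha x^{-\alpha-1}dx$. Suppose that $c_m=na/m\to c$. Since $n\mathbb P_\star=c_mW\,m\mathbb P_\psi$, the mean measure of the points $W(Y_i)$ converges to $c\alpha x^{-\alpha}dx$.

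These are independent binomial point processes, and $m,n\to\infty$. They therefore converge jointly on $(\eta,R]$ to $(\Pi,\Pi')$. By (15), and since $\delta^TS/\log a\to1$ uniformly there, the centred sums $\hat\Lambda_k(\delta^Ts_k)/\sigma$ restricted to $\{\eta<W\le R\}$ converge jointly to the restricted integrals defining $(Z_0,Z_c)$.

By (15) and (12), the centred contribution of $\{W\le\eta\}$ has variance at most $C\eta^{2-\alpha}+o(1)$. That of $\{W>R\}$ has $L^1$ norm at most $CR^{1-\alpha}+o(1)$. Letting $\eta\to0$ and $R\to\infty$ proves (b).

The argument for $D^{\rm IS}$ alone needs no condition on $c_m$. Since $Z_0$ has no atoms, Theorem 1(a) now shows that
$$\|\hat\theta^{\rm IS}-\hat\theta_n\|/\sigma\ \text{ and its inverse are both tight.}\tag{19}$$

*Part (a).* Here $c_m\to0$ and $q\le\min(1,c_mW)$. Divide (18) by $\sigma$ and centre each term, which does not change the total. Before centring, the term of an $X_j$ has norm at most $VWq$, and that of a $Y_i$ has norm at most $Vq/c_m$. Recall that $n\mathbb P_\star=c_mW\,m\mathbb P_\psi$.

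The centred contribution of $\{W\le R\}$ has mean squared norm at most
$$(c_m^2R^2+c_mR)\,m\,\mathbb E_\psi[V^2W^2;W\le R]\to0.$$
That of $\{W>R\}$ has $L^1$ norm at most $4m\,\mathbb E_\psi[VW;W>R]\le CR^{1-\alpha}+o(1)$. So (18) is $o_{\mathbb P}(\sigma)$, and (6) gives (a).

*Part (c).* By (16) and (14), $\Lambda_n((\delta^Ts_n)^2)/\sigma'^2\to v_\alpha$. Lemma 7, applied along subsequences, gives the Gaussian limit. Next,
$$\Big(\frac{\sigma'}{\sigma}\Big)^2\sim\frac{\tau^2\bar F(\tau)\log^2\tau}{a^2\bar F(a)\log^2a}\to0,$$
because $t^2\bar F(t)\log^2t$ varies regularly with positive index, $\tau\to\infty$ and $\tau/a\to0$. Theorem 1(a) and (19) give the last claim of (c).

*Equivalence.* By (19), equivalence means $\hat\theta^{\rm NCE}-\hat\theta^{\rm IS}=o_{\mathbb P}(\sigma)$. This holds if $\kappa\to0$. Otherwise, some subsequence falls under (b) or (c). Along it, $D^{\rm NCE}/\sigma$ has a limit with finite variance and $D^{\rm IS}/\sigma$ has a limit with infinite variance. Their difference cannot then tend to zero in probability. ∎

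### A.5 Proof of Theorem 3

All the assertions may be checked after extracting a further subsequence. By Lemma 6 and (17), we may thus assume (U) for $k=0$ and $k=n$. In the cases of (a) that concern MC-MLE, we also have $r_0\asymp r_n$.

*Part (a).* Under $\mathbb P^g$, the mean measure of $\hat\Lambda_k$ is at most $C\Lambda_k$. Split the centred sum in (11), divided by $r_k$, according to whether $\|s_k\|\le Rr_k$, where $R\ge1$.

Since $x^2\le R\Phi(x)$ for $x\le R$, the first centred part has mean squared norm at most $CR$. By (U), the upper limit of the $L^1$ norm of the second tends to zero as $R\to\infty$. The normalised sum is therefore uniformly integrable. It has mean zero, and so do its limit laws. By (11), the estimator is locally unbiased.

*Part (b).* The statistic $\Delta_m=(T_m-\hat\theta^{\rm NCE})/r_n$ does not involve $g$. For every local perturbation, it is the difference of $(T_m-\hat\theta_n^g)/r_n$ and $(\hat\theta^{\rm NCE}-\hat\theta_n^g)/r_n$. Hence all its limit laws under $\mathbb P^g$ are integrable and centred.

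For integers $R\ge1$, let $s^R=s_n\mathbf 1\{\|s_n\|\le Rr_n\}$, and put
$$N_m=\hat\Lambda_n(s_n)/r_n,\qquad N_m^R=\{\hat\Lambda_n(s^R)-\Lambda_n(s^R)\}/r_n.$$
Each of these sequences is tight. Along a further subsequence, under $\mathbb P$,
$$(\Delta_m,N_m,N_m^1,N_m^2,\dots)\to(\Delta,N,N^1,N^2,\dots)\quad\text{in distribution}.$$
By (6), we may take $A=-\mathbf I^{-1}N$ and $B=A+\Delta$.

Fix $R$ and $t\in\mathbb R^d$, and let $g=t^Ts^R/r_n$. Then $|g|\le R\|t\|$ and $\Lambda_n(g^2)\le R\|t\|^2$, so $g$ is a local perturbation. By (8), its likelihood ratio is $e^{t^TN_m^R}/\mathbb E[e^{t^TN_m^R}]$, and the numerator is bounded in $L^2$. For bounded continuous $\varphi$, it follows that
$$\mathbb E^g[\varphi(\Delta_m)]\to\mathbb E\big[\varphi(\Delta)e^{t^TN^R}\big]\big/\mathbb E\big[e^{t^TN^R}\big].$$
This limit law is integrable and centred. Therefore
$$\mathbb E\big[\|\Delta\|e^{t^TN^R}\big]<\infty,\qquad\mathbb E\big[\Delta\,e^{t^TN^R}\big]=0\qquad\text{for all }t\in\mathbb R^d.$$

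For each coordinate $j$, the two finite measures $E\mapsto\mathbb E[(\Delta^j)_\pm;N^R\in E]$ thus have the same, everywhere finite, Laplace transform. They coincide, so $\mathbb E[\Delta\varphi(N^R)]=0$ for all bounded measurable $\varphi$.

By (U),
$$\mathbb E\|N-N^R\|\le\liminf_m\mathbb E\|N_m-N_m^R\|\to0\quad\text{as }R\to\infty.$$
Since $\Delta$ is integrable, $\mathbb E[\Delta\varphi(N)]=0$ for all bounded continuous $\varphi$. So $\mathbb E[\Delta\mid N]=0$, that is, $\mathbb E[B\mid A]=A$. Jensen's inequality gives the last claim. ∎

### A.6 Proof of Theorem 4

By Lemma 6, (L) holds, so the matrices $\Lambda_n(s_ns_n^T)/r_n^2$ are bounded. By Lemma 7 and (6), any limit point $\Gamma$ along the given subsequence satisfies $A\sim\mathcal N(0,\mathbf I^{-1}\Gamma\mathbf I^{-1})$. The limit point is therefore unique. Lemma 7 and (11) give the same limit $A$ under every $\mathbb P^g$, and hence equality for NCE.

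We use the Hájek–Le Cam minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for all $t$ in the range of $\Gamma$,
$$\log\frac{d\mathbb P_{m,t}}{d\mathbb P_{m,0}}=t^TN_m-\tfrac12t^T\Gamma t+o_{\mathbb P}(1),\qquad N_m\to\mathcal N(0,\Gamma)\ \text{ under }\mathbb P_{m,0}.$$
Then, for any matrix $H$, any statistics $U_m$ and any $\mathcal L$ as in the statement,
$$\sup_{\mathcal T\text{ finite}}\ \liminf_m\ \max_{t\in\mathcal T}\ \mathbb E_{m,t}[\mathcal L(U_m-H\Gamma t)]\ge\int\mathcal L\,d\mathcal N(0,H\Gamma H^T).$$

In the notation of Section A.5, take $R=1$, $g_t=t^Ts^R/r_n$ and $\mathbb P_{m,t}=\mathbb P^{g_t}$. Condition (L) gives $N_m^R-N_m\to0$ in $L^2$. By Lemma 7 and (8), $\mathbb E[e^{t^TN_m^R}]\to e^{t^T\Gamma t/2}$, so the expansion of the likelihood ratio holds.

Condition (L) also gives $\Lambda_n(\|s^R\|^3)=o(r_n^3)$. Hence
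$$\mathbb E_\star[Se^{g_t}]/r_n=\Lambda_n\big(s_n(e^{g_t}-1)\big)/r_n\to\Gamma t.$$
Put $U_m=(T_m-\hat\theta_n)/r_n$, which is a function of the samples that does not depend on $t$, and put $H=-\mathbf I^{-1}$. By (9) and (8),
$$(T_m-\hat\theta_n^{g_t})/r_n=U_m-H\Gamma t+o_{\mathbb P^{g_t}}(1).$$
As $\mathcal L$ is bounded and uniformly continuous, the remainder does not affect the bound. ∎

### A.7 Proof of Proposition 2

Lemmas 1 to 3 hold under (X2), so the error of NCE is $O_{\mathbb P}(r_n)$. The number $r_n$ does not depend on the sampler, and it is $o(\sigma)$ when $\kappa\to\infty$.

Take $b=a$ and $U=W\delta^TS/\log a$, so that $\mathbb E_\psi[U]=0$. By (6), $D^{\rm IS}/\sigma=\sum_jU(X_j)+o_{\mathbb P}(1)$. Write
$$\sum_jU(X_j)=G_m+\sum_j(U\mathbf 1_{\{W>1\}})(X_j)-m\,\mathbb E_\psi[U;W>1],$$
where $G_m$ is the centred contribution of $\{W\le1\}$. By (3) and (12), both $\mathbb V(G_m)$ and the last term are bounded by a constant $C_1$. For large $m$, we have $U\ge W/2$ on $\{W>1\}$.

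For $R\ge1$, the number of indices with $W(X_j)>R$ has mean tending to $R^{-\alpha}$. By (3), its second moment is at most $CR^{-\alpha}+o(1)$. By the Cauchy–Schwarz inequality, it is positive with probability at least $R^{-\alpha}/C-o(1)$. Also, $\mathbb P(G_m<-R/4)\le16C_1R^{-2}$. Therefore
$$\liminf_m\mathbb P\Big(\sum_jU(X_j)\ge R/4-C_1\Big)\ge R^{-\alpha}/C-16C_1R^{-2}.$$
Since $\alpha<2$, we can choose $R$ so that the right side is positive and $R/4-C_1\ge2$. ∎

### A.8 Proof of Proposition 3

We still have $\bar u-M(0)=O_{\mathbb P}(n^{-1/2})$. Lemma 2 and the analysis of MC-MLE use the observations only through this fact, so they remain valid, and so does (19). Bound (7) holds with $\mathbb E_\dagger$ in place of $\mathbb E_\star$.

Let $\sigma''=\kappa\log\tau/n=\tau\bar F(\tau)\log\tau$, which tends to zero. We have $\sigma'=\sigma''/\sqrt\kappa=o(\sigma'')$. Also $1/\tau=o(\sigma'')$, because $\tau^2\bar F(\tau)\to\infty$.

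Introduce an independent IID sample $Y_1',\dots,Y_n'$ from $\mathbb P_\star$, and let $\hat M_n'$ be the function $\hat M_n$ built from the $X_j$ and the $Y_i'$. Then
$$\hat M_n(\zeta)=\hat M_n'(\zeta)+\frac1n\sum_i(uq_\zeta)(Y_i)-\frac1n\sum_i(uq_\zeta)(Y_i').$$
Evaluate this at $\zeta=0$ or $\zeta=\hat\zeta$. By (5), the first term is $M(\zeta)+O_{\mathbb P}(\sigma')$.

Since $u$ is square integrable under both laws, its largest norm over the $Y_i$ and $Y_i'$ is $o_{\mathbb P}(\sqrt n)$. So $q_\zeta/q\to1$ in probability, uniformly over these points. As $q\le Q/\tau$ and $\mathbb E_\dagger[\|u\|Q]<\infty$, the second term is $O_{\mathbb P}(1/\tau)$.

For the third term, (14) with $b=\tau$ gives
$$\mathbb E_\star[\|u\|q]=O(\sigma''),\qquad\mathbb E_\star[\delta^TSq]\sim v_\alpha\sigma'',\qquad n^{-1}\mathbb E_\star[\|u\|^2q]=O(\sigma'^2).$$
Altogether, $\hat M_n(\zeta)-M(\zeta)=-\mathbb E_\star[uq]+o_{\mathbb P}(\sigma'')$. Lemma 2 yields
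$$\hat\theta^{\rm NCE}-\hat\theta_n=\mathbf I^{-1}\mathbb E_\star[Sq]+o_{\mathbb P}(\sigma''),$$
which proves the claim on $D^{\rm NCE}$.

Finally,
$$\frac{\sigma''}{\sigma}\sim\frac{\tau\bar F(\tau)\log\tau}{a\bar F(a)\log a}\to\infty,$$
since $t\bar F(t)\log t$ varies regularly with negative index and $\tau/a\to0$. We conclude by (19). ∎

### A.9 Proof of Proposition 4

Let $A(x)=x^T\Sigma_\psi^{-1}x/2$ and $B(x)=A(x)-x^T\Sigma_\star^{-1}x/2$. On $\mathcal C$, the functions $\log f_\psi+A$ and $\log Q-B$ are affine, and $\sup B/A=1/\alpha$. Put $G(t)=\mathbb P_\psi(\log Q>t)$. We must show that $G(t+h)/G(t)\to e^{-\alpha h}$ for every real $h$.

Fix $\eta>0$. There is a closed ball in $\mathcal C$ on which $B>1$ and $A<\alpha+\eta$. For large $t$, its dilation by $\sqrt t$ lies in $\{\log Q>t\}$, which gives $G(t)\ge e^{-(\alpha+\eta)t}$. On the other hand, the Gaussian tail bound gives
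$$\mathbb P_\psi\big(A>(\alpha+2\eta)t\big)\le e^{-(\alpha+2\eta)t+o(t)}=o(G(t)).$$
On the set where $\log Q>t$ and $A\le(\alpha+2\eta)t$, we have $\|x\|=O(\sqrt t)$, and hence
$$t-O(\sqrt t)\le B\le A/\alpha\le(1+2\eta)t.$$
Letting $\eta$ decrease slowly with $t$, we obtain sets $E_t\subset\{\log Q>t\}$ with $\mathbb P_\psi(E_t)\sim G(t)$, on which $A/t\to\alpha$ and $B/t\to1$ uniformly.

Fix $h'>h$. The dilation $x\mapsto(1+h'/t)^{1/2}x$ preserves $\mathcal C$, and its Jacobian tends to one. Uniformly on $E_t$, it changes $\log Q$ by $h'+o(1)$ and $\log f_\psi$ by $-\alpha h'+o(1)$. For large $t$ it thus maps $E_t$ into $\{\log Q>t+h\}$, and
$$G(t+h)\ge\{e^{-\alpha h'}+o(1)\}\,G(t).$$
Letting $h'\downarrow h$ gives $\liminf G(t+h)/G(t)\ge e^{-\alpha h}$. The same inequality for $-h$, applied at $t+h$, gives the matching upper bound. ∎
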